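# Optimal Decay Rate of Handover Blocking in Multiserver Retrial Queue with Priority for Redial Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a Markovian retrial queue for a base station with $c$ channels. Handover calls and redial calls may take any idle channel, whereas the station may send a fresh call to the orbit. No call is lost. We ask how small a stationary admission policy can make the handover blocking probability as $c\to\infty$, with the retrial rate and the proportion of handover calls fixed. For every fixed traffic intensity $\rho<1$, we identify the optimal exponential decay rate as the value of a one-dimensional variational problem. It is attained by thresholds that depend on the number of calls in the system. Guard channel policies attain this rate if and only if $\rho$ is at most an explicit critical value, and in that case the rate has a closed form. In heavy traffic, where the spare capacity $\sigma$ satisfies $1\ll\sigma\ll c$, the optimal blocking probability is $e^{-(\kappa_H+o(1))\sigma}$. We give $\kappa_H$ and a policy attaining it as explicit integrals. The best number of guard channels is asymptotically an explicit fraction of $\sigma$, and its rate is strictly smaller.

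## 1. Introduction

This paper deals with admission control in a multiserver retrial queue with two types of calls. A refused call waits in an orbit and redials after a random time. In a cellular network, a handover call is a conversation already in progress, so refusing it is more harmful than refusing a fresh call. The usual remedy is to reserve guard channels that fresh calls cannot use.

Without retrials, this remedy is justified by optimality theorems. Miller [12] establishes the optimality of trunk reservation in a loss system. Ramjee et al. [14] show that guard channels minimize a weighted sum of the two blocking probabilities. With retrials, the literature is mainly numerical or approximate; see Phung-Duc [13] for a survey. Tran-Gia and Mandjes [17] evaluate guard channel models with a finite orbit, and Jain et al. [7] optimize the number of guard channels numerically. Avram et al. [2] and Janssen and van Leeuwaarden [8] obtain many-server asymptotics for slow retrials, using Cohen's replacement of the retrial flow by a Poisson flow [4].

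Kajiwara and Phung-Duc [10] introduce a model in which the base station recognizes redial calls and lets them use the guard channel. For one guard channel, they bound the tail of the orbit size. They also observe numerically that the logarithm of the blocking probability is nearly linear in the number of channels, and they leave the many-server analysis open.

Their model changes the design problem in two ways. First, a refused fresh call returns with priority. Refusing it protects handover calls now but competes with them later, so even minimizing handover blocking alone is a nontrivial problem. Second, a station that recognizes redial calls knows the orbit size, which is the number of refused first attempts minus the number of accepted redials. We therefore ask how much protection is possible, and whether guard channels provide it. The difficulty is that the stationary distribution is not known explicitly even for one fixed policy.

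We obtain three results. All of them concern logarithmic asymptotics and stationary policies that act on the first attempts of fresh calls.

First, we determine the optimal decay rate of handover blocking at every fixed traffic intensity below one (Theorem 4.1). Second, we prove that guard channels attain this rate exactly when the traffic intensity is at most an explicit value $\rho_{\rm cr}$ (Theorem 5.1). Above $\rho_{\rm cr}$, every choice of the number of guard channels loses an exponential factor. Third, we solve the heavy traffic problem explicitly, both over all policies and over guard channel policies (Theorem 6.1). This covers the regime of Halfin and Whitt [6]. The retrial flow is never approximated. We know of no earlier determination of an optimal blocking exponent for a many-server retrial queue.

Several of our tools are standard. Estimating loss probabilities through an infinite-server system is a familiar idea; see Blanchet and Lam [3], and Shwartz and Weiss [16] for the general theory. Atar et al. [1] treat the control of rare events in queueing networks as a differential game. Kagrecha and Nair [9] study a loss system that chooses the deferral times itself. Our main step is to reduce the two-dimensional control problem to one dimension. It uses the time lag at which an admitted call and a refused call are equally likely to be in service.

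Section 2 defines the model, and Section 3 gives bounds for the blocking probability. Section 4 derives the optimal rate, Section 5 treats guard channels, and Section 6 treats heavy traffic. Section 7 evaluates the formulae, and Section 8 concludes. The longer proofs are in the appendices.

## 2. Model and Formulation

### 2.1 Model

There are $c$ channels. Handover calls and fresh calls arrive in independent Poisson processes with rates $p\lambda$ and $q\lambda$, where $0<p<1$ and $q=1-p$. Service times are exponential with mean one. Each call in the orbit redials at rate $\mu>0$. We keep $p$ and $\mu$ fixed and assume $\rho=\lambda/c<1$.

The state is $(i,n)$, where $i$ counts busy channels and $n$ counts calls in the orbit. A handover or redial call is accepted if and only if $i<c$. A *policy* is a function $\alpha(i,n)\in[0,1]$ with $\alpha(c,n)=0$, giving the probability of admitting a fresh call. Every refused call joins or stays in the orbit. We write $Q$ for the generator.

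A *threshold policy* is given by integers $0\le m_k\le\min(k,c)$ and admits a fresh call if and only if $i<m_{i+n+1}$. The *guard channel policy* with $g$ guard channels admits it if and only if $i<c-g$. This is the case $m_k=\min(k,c-g)$. The model of [10] has $g=1$.

Every policy is stable, by the test function $ai+n$ with $\rho<a<1$ used in [10]. Its drift is at most $\lambda-(1-a)\mu n$ for $i<c$, and equals $\lambda-ac$ for $i=c$. Since $(0,0)$ is reachable from every state, the stationary distribution is unique. Let $(C,N)$ have this distribution. The handover blocking probability is
$$B={\rm P}(C=c).$$
Let $B^*$ be its infimum over all policies, and let $B_g$ be its value with $g$ guard channels.

The stationary jump rate is at most $3\lambda$, so ${\rm E}[Qf]=0$ for bounded $f$. We also use the Foster–Lyapunov bound [11]: if $f\ge0$ and $Qf\le -f+a$ for a constant $a$, then ${\rm E}f\le a$.

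### 2.2 Number of calls in the system

Let $K=C+N$ and $P_k={\rm P}(K\ge k)$. Balancing the flows between $\{K<k\}$ and $\{K\ge k\}$ gives, for every policy and $k\ge1$,
$$\lambda{\rm P}(K=k-1)={\rm E}[C;K=k]\le\min(k,c)\,{\rm P}(K=k).\tag{2.1}$$
Summing over $k$, we obtain
$$c_k:={\rm E}[C\mid K\ge k]=\lambda P_{k-1}/P_k\in[\lambda,c],\qquad {\rm E}C=\lambda.\tag{2.2}$$
We write $\ell(x)=x\log(x/\rho)-x+\rho$ and $\bar y=q\rho/\mu$.

### 2.3 Cost of filling the channels

The *free system* has infinitely many channels and refuses every fresh call. Let $Q^\infty$ be its generator. In this system, a call now in the orbit is in service at time $t$ with probability
$$\varphi(t)=\mu\int_0^te^{-\mu(t-r)}e^{-r}dr,\qquad \varphi'=\mu(e^{-t}-\varphi)=\mu e^{-\mu t}-\varphi .$$
Define
$$\tau=\frac{\log\mu}{\mu-1}\quad(\tau=1\text{ if }\mu=1),\qquad b=e^{-\tau}=\mu e^{-\mu\tau}.$$
The function $e^t\varphi(t)$ increases strictly from $0$ to $1$ on $[0,\tau]$. Hence
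$$\varphi(t)\le\varphi(\tau)=b\le e^{-t},\qquad 0\le t\le\tau.\tag{2.3}$$

Starting from $(i,n)$, the number $S_t$ in service in the free system is a sum of independent ${\rm Bin}(i,e^{-t})$, ${\rm Bin}(n,\varphi(t))$ and ${\rm Poi}(cM(t))$ variables, where
$$M(t)=\rho\int_0^t\{pe^{-r}+q\varphi(r)\}dr=\rho(1-e^{-t})-\bar y\varphi(t).$$
For $\theta\ge1$, put $u=1+(\theta-1)e^{-t}$ and $v=1+(\theta-1)\varphi(t)$. Then ${\rm E}\,\theta^{S_t-c}=e^{-cA_t(\theta;i/c,n/c)}$, where
$$A_t(\theta;x,y)=\log\theta-x\log u-y\log v-(\theta-1)M(t).$$
Differentiation gives
$$\partial_\theta A_t=1/\theta-\rho-(x/u-\rho)e^{-t}-(y/v-\bar y)\varphi(t)\tag{2.4}$$
and $\partial_tA_t=-H(x,y,u,v)$, where
$$\begin{aligned}H(x,y,u,v)&=p\rho(u-1)+q\rho(v-1)+x(1/u-1)+\mu y(u/v-1)\\&=(u-1)(\rho-x/u)+\mu(u-v)(y/v-\bar y).\end{aligned}\tag{2.5}$$
We note that $Q^\infty(u^iv^n)=cH(i/c,n/c,u,v)\,u^iv^n$ and
$$H(\rho z,y,u,z)=(u-z)(p\rho+\mu y/z-\rho/u).\tag{2.6}$$

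**Definition 2.1.** For $x,y\ge0$, let $\Lambda_t(x,y)=\max_{\theta\ge1}A_t(\theta;x,y)$. Let
$$D(x,s)=\inf_{0<t\le\tau}\Lambda_t(x,s-x),\qquad 0\le x\le\min(s,1).$$

For $t>0$, $A_t$ is strictly concave in $\log\theta$. Its maximizer is therefore unique and continuous in $(t,x,y)$. Thus $\Lambda_t(x,y)$ is continuously differentiable, with derivatives $-H$, $-\log u$ and $-\log v$ in $t$, $x$ and $y$.

For $x<1$ we have $\Lambda_t\to\infty$ locally uniformly as $t\to0$, so the infimum is attained. Also $\Lambda_t(1,y)\le t$. It follows that $D$ is continuous and $D(1,s)=0$. Since $D=0$ for $s\ge1/b$, it is uniformly continuous.

By (2.3), $u\ge v\ge1$, so $D(x,s)$ is nonincreasing in each argument. At $t=\tau$ we have $u=v$. Hence $\Lambda_*(s):=\Lambda_\tau(x,s-x)$ does not depend on $x$, and $D(x,s)\le\Lambda_*(s)$.

## 3. Bounds for the blocking probability

Lemma 3.1 bounds $B$ from both sides in terms of $D$. Lemmas 3.2 and 3.3 bound the tail of $K$. In Sections 3–5, $\rho$ is fixed.

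**Lemma 3.1.** *Every policy satisfies*
$$7\sqrt c\,(1+c\tau)\,B\ge{\rm E}\,e^{-cD(C/c,\,K/c)}.\tag{3.1}$$
*Every threshold policy satisfies*
$$B\le(1+c\tau)\,{\rm E}\,e^{-cD(m_K/c,\,K/c)}.\tag{3.2}$$

*Proof.* Fix $0<t\le\tau$ and let $G_t(i,n)={\rm P}_{i,n}(S_t\ge c)$, so that $\partial_tG_t=Q^\infty G_t$. For $i<c$, (2.3) gives
$$(Q-Q^\infty)G_t(i,n)=q\lambda\,\alpha(i,n)\{G_t(i+1,n)-G_t(i,n+1)\}\ge0.$$
Thus $G_{t-r}$, evaluated along the controlled chain at time $r$ and stopped when $i=c$, is a bounded submartingale. The chain therefore reaches $i=c$ by time $t$ with probability at least $G_t(i,n)$. In the steady state this probability is at most $(1+c\tau)B$, because $\{i=c\}$ is entered at rate $cB$.

For (3.1), it remains to show that $G_t(i,n)\ge e^{-c\Lambda_t(i/c,n/c)}/(7\sqrt c)$. Tilt the law of $S_t$ by $\theta^{S_t}$ so that its mean becomes $c$. Darroch [5] proves that if a sum of independent Bernoulli variables has an integer mean, then this mean is a mode. This extends to a Poisson summand by taking a limit. The tilted variance is at most $c$, so Chebyshev's inequality shows that the tilted mass at $c$ is at least $\frac34(4\sqrt c+1)^{-1}\ge1/(7\sqrt c)$. If $\theta\ge1$, the original mass at $c$ is $e^{-c\Lambda_t}$ times the tilted mass. If $\theta<1$, then $\Lambda_t=0$ and the original law dominates the tilted law. This proves (3.1).

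Next, let ${\rm P}^0$ and $Q^0$ refer to the system with $c$ channels and $\alpha\equiv0$. The function $f_t=u^iv^ne^{(\theta-1)cM(t)}$ solves $\partial_tf_t=Q^\infty f_t$. The difference $(Q^\infty-Q^0)f_t$ vanishes for $i<c$. For $i=c$ it equals $\{p\lambda(u-v)+\mu n(u/v-1)\}f_t\ge0$. Hence ${\rm E}^0_{i,n}\theta^{C(t)}\le f_t(i,n)$, and
$${\rm P}^0_{i,n}(C(t)=c)\le e^{-c\Lambda_t(i/c,n/c)},\qquad t\le\tau .$$
In the steady state, split $\{C(\tau)=c\}$ according to the last admission of a fresh call in $[0,\tau]$, if there is one. This gives
$$B\le{\rm E}\,e^{-c\Lambda_*(K/c)}+q\lambda\tau\,{\rm E}\big[\alpha(C,N)\,e^{-cD((C+1)/c,\,(K+1)/c)}\big].$$
In the first term, use $\Lambda_*(K/c)\ge D(m_K/c,K/c)$. In the second, use $C+1\le m_{K+1}$ when $\alpha=1$, and then (2.1). We obtain (3.2). ∎

We call a sequence of threshold policies *regular* if, for some fixed $x_*>\rho$ and all large $c$,
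$$m_k\ge\min(k,x_*c)\quad\text{and}\quad m_{k+1}\le m_k+1\quad\text{for all }k.$$

**Lemma 3.2.** *For a regular sequence and any fixed $a$, uniformly in $\lambda\le k\le ac$,*
$$P_k\le e^{o(c)}\prod_{\lambda<l\le k}\frac{\lambda}{m_l}.$$

*Proof.* See Appendix A. ∎

**Lemma 3.3.** *Let $\rho<x<\min(1,\rho/p)$ and $m/c\to x$. Suppose that fresh calls are refused whenever $i\ge m$. Then, for $x<s<x+(\rho-px)/\mu$,*
$$\limsup_{c\to\infty}-\frac1c\log P_{\lfloor sc\rfloor}\le\ell(x)+(s-x)\log\frac x\rho.$$

*Proof.* See Appendix B. ∎

## 4. Optimal decay rate

**Definition 4.1.** A *profile* is a measurable function $h$ on $[\rho,\infty)$ with $\rho\le h(s)\le\min(s,1)$. We put
$$w_h(s)=\int_\rho^s\log\frac{h(r)}\rho\,dr,\qquad \kappa(h)=\inf_{s\ge\rho}\{w_h(s)+D(h(s),s)\},\qquad\kappa^*=\sup_h\kappa(h).$$

Here $h(s)$ represents the fraction of busy channels when $sc$ calls are present. The term $w_h(s)$ is the cost of accumulating these calls, and $D$ is the cost of then filling the channels. Raising $h$ increases the first cost and decreases the second. We always have $w_h\le\ell$.

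**Lemma 4.1.**

(i) *Every sequence of policies with $c\to\infty$ has a subsequence along which, for some profile $h$,*
$$-\tfrac1c\log P_{\lfloor sc\rfloor}\to w_h(s)\quad(s\ge\rho),\qquad\limsup-\tfrac1c\log B\le\kappa(h).$$

(ii) *Let $h$ be a locally Riemann integrable profile. If a regular sequence has $m_k=ch(k/c)+o(c)$ uniformly in $k\ge\lambda$, then $\liminf-\frac1c\log B\ge\kappa(h)$.*

*Proof.* (i) By (2.2), the increments of $-\log P_k$ equal $\log(c_k/\lambda)\in[0,\log(1/\rho)]$. Along a subsequence, $-c^{-1}\log P_{\lfloor sc\rfloor}$ therefore converges locally uniformly to a nondecreasing Lipschitz function $w$.

A random variable in $[0,c]$ is at least its mean minus one with probability at least $1/(c+1)$. Thus ${\rm P}(C\ge\lambda-1)\ge1/(c+1)$, which gives $w(\rho)=0$. In the same way,
$${\rm P}(K\ge k,\ C\ge c_k-1)\ge P_k/(c+1).\tag{4.1}$$

For $k\ge\lambda$, put $j=\lceil\delta c\rceil$ and $r=\lambda/(k+j)\le\rho/(\rho+\delta)$. By (2.1), $P_k\ge{\rm P}(K=k-1)(r+\dots+r^j)$. Hence
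$$c_k-\lambda=\frac{\lambda{\rm P}(K=k-1)}{P_k}\le\frac{k+j-\lambda}{1-r^j}.$$
Letting $c\to\infty$ and then $\delta\to0$, we get $w'(s)\le\log(\min(s,1)/\rho)$.

Define $h(s)=\rho e^{w'(s)}$ at the points $s>\rho$ where $w$ is differentiable, and $h(s)=\rho$ elsewhere. Then $h$ is a profile and $w=w_h$. Fix $s$, $x<h(s)$ and a small $\delta>0$. For large $c$, some $k\in[sc,(s+\delta)c]$ has $c_k-1\ge xc$, because some increment is at least the average increment. Now (3.1), (4.1) and the monotonicity of $D$ give
$$\limsup-\tfrac1c\log B\le w(s+\delta)+D(x,s).$$
Let $\delta\to0$ and $x\to h(s)$.

(ii) We use (3.2). The values $K<\lambda$ contribute at most $e^{-cD(\rho,\rho)}\le e^{-c\kappa(h)}$ to the expectation. By Lemma 3.2, each value in $[\lambda,ac]$ contributes at most $e^{-c\kappa(h)+o(c)}$. The remaining values contribute at most $e^{-cw_h(a)+o(c)}$, and regularity implies $w_h(a)\to\infty$ as $a\to\infty$. ∎

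The profile in (i) may increase too fast to define a regular sequence. The next lemma closes this gap. Put
$$\bar z=1+b(1/\rho-1),\qquad\bar x=\rho\bar z<1,\qquad\bar s=(\rho+\bar y)\bar z .$$

**Lemma 4.2.**

(i) *Let $\rho\le x<1$ and $y\ge0$, with $x+y\le\bar s$ or $y<\bar y$. Then $D(x,x+y)>0$, and $u\ge x/\rho$ for every optimal pair $(t,\theta)$. If $y<\bar y$, equality requires $t=\tau$. Consequently, for fixed $y$, the function $\ell(x)+D(x,x+y)$ is nonincreasing in $x$ on this range.*

(ii) *For $s\ge\bar s$, we have $D(\bar x,s)\ge\Lambda_*(\bar s)-(s-\bar s)\log\bar z$.*

*Proof.* See Appendix C. ∎

**Theorem 4.1.** *For every fixed $\rho\in(0,1)$,*
$$\lim_{c\to\infty}-\frac1c\log B^*=\kappa^*.$$
*This rate is attained by a sequence of threshold policies.*

*Proof.* By Lemma 4.1(i), no sequence of policies exceeds the rate $\kappa^*$.

Conversely, let $h$ be a profile. Lemma 4.2(ii) gives $D(\bar x,\bar s)=\Lambda_*(\bar s)$, so we may set $h(\bar s)=\bar x$ without decreasing $\kappa(h)$. Define
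$$\tilde h(s)=\sup_{s\le r\le\bar s}\{h(r)-(r-s)\}\quad(s\le\bar s),\qquad\tilde h(s)=\bar x\quad(s>\bar s).$$
Then $\tilde h$ is a profile, $s-\tilde h(s)$ is nondecreasing, and $\tilde h\ge h$ on $[\rho,\bar s]$. We claim that $\kappa(\tilde h)\ge\kappa(h)$.

For $s\le\bar s$ and $\eta>0$, choose $r\in[s,\bar s]$ such that $x=h(r)-(r-s)$ is at least $\max\{h(s),\tilde h(s)-\eta\}$. For $s'\in[s,r]$ we have $h(s')\le x+\eta+s'-s$. Therefore
$$w_h(r)-w_h(s)\le\ell(h(r))-\ell(x)+O(\eta).$$
Lemma 4.2(i) gives $\ell(x)+D(x,s)\ge\ell(h(r))+D(h(r),r)$. Combining the two inequalities,
$$w_h(s)+D(x,s)\ge w_h(r)+D(h(r),r)-O(\eta)\ge\kappa(h)-O(\eta).$$
Letting $\eta\to0$ proves the required bound at $s$. For $s>\bar s$, Lemma 4.2(ii) gives
$$w_{\tilde h}(s)+D(\bar x,s)\ge w_h(\bar s)+\Lambda_*(\bar s)\ge\kappa(h).$$
The claim follows.

Finally, let $h^\delta(s)=\max\{\tilde h(s),\min(s,\rho+\delta)\}$ for small $\delta>0$. Take $m_k=\lceil ch^\delta(k/c)\rceil$ for $k\ge\lambda$ and $m_k=k$ otherwise. This sequence is regular, so its rate is at least $\kappa(h^\delta)$. Uniform continuity of $D$ gives $\liminf_{\delta\to0}\kappa(h^\delta)\ge\kappa(h)$. A diagonal choice of $h$ and $\delta$ completes the proof. ∎

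**Remark 4.1.** Regular sequences come arbitrarily close to $\kappa^*$. They refuse a fresh call only if $K+1>x_*c$. By Lemma 3.2, their blocking probability for fresh calls is also exponentially small.

## 5. Optimality of guard channels

Guard channel policies with $g/c\to1-x$ and $x>\rho$ form a regular sequence, corresponding to $h_x(s)=\min(s,x)$. By Lemma 4.2(i) with $y=0$,
$$\kappa(h_x)=\min_{y\ge0}F_x(y),\qquad F_x(y)=\ell(x)+y\log(x/\rho)+D(x,x+y).\tag{5.1}$$
Define
$$\hat\rho=\rho\Big(1-\frac{qb}\mu\Big),\qquad x_0=\rho+\rho b\Big(\frac1{\hat\rho}-1\Big),\qquad \rho_{\rm cr}=\frac{pb}{(pb+q)(1-qb/\mu)}.$$
Then $0<\rho_{\rm cr}<1$, and $\rho\le\rho_{\rm cr}$ is equivalent to $x_0\ge\rho/p$.

To study $F_x$, fix $z=x/\rho>1$. For $0<t\le\tau$, let $\theta_t=1+(z-1)/\varphi(t)$, so that $v=z$. Let $u_t$ be the corresponding value of $u$. It decreases strictly to $u_\tau=z$. Let $y_t\in\mathbb R$ solve $\partial_\theta A_t(\theta_t;x,y_t)=0$, and put
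$$\Gamma(t)=A_t(\theta_t;x,0),\qquad R(t)=p\rho+\frac{\mu y_t}z-\frac\rho{u_t},\qquad\Xi(t)=\theta_t\Big\{1-e^{-\mu t}\Big(1-\frac1{u_t}\Big)\Big\}.$$

**Lemma 5.1.**

(i) *For $y\ge0$, we have $y\log z+\Lambda_t(x,y)\ge\Gamma(t)$, with equality if $y=y_t$.*

(ii) *We have $\Gamma'(t)=-(u_t-z)R(t)$, and $R(t)$ has the sign of $1-\rho\Xi(t)$. The function $\Xi$ is strictly increasing, and $\Xi>z$.*

(iii) *The number $y_\tau$ has the sign of $x_0-x$. If $x=x_0$, then $y_t>0$ for $t<\tau$ close to $\tau$.*

(iv) *If $x<1$, every local minimizer $y>0$ of $F_x$ equals $y_t$ for some $t$ with $t=\tau$ or $R(t)=0$. In particular, there are at most two.*

*Proof.* See Appendix D. ∎

**Theorem 5.1.** *Let $\rho\in(0,1)$ be fixed. Then $\kappa^*\le\hat\rho-1-\log\hat\rho$, and the following hold.*

(i) *If $\rho\le\rho_{\rm cr}$, then $x_0<1$ and*
$$\kappa^*=\hat\rho-1-\log\hat\rho .$$
*Guard channel policies with $g/c\to1-x_0$ attain this rate.*

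(ii) *If $\rho>\rho_{\rm cr}$, then*
$$\limsup_{c\to\infty}-\frac1c\log\min_{0\le g\le c}B_g<\kappa^*.$$

*Proof.* Take $x=x_0$, so that $\theta_\tau=1/\hat\rho$ and $y_\tau=0$. Since $\rho b+M(\tau)=\hat\rho$, every profile satisfies
$$\kappa(h)\le\ell(x_0)+\Lambda_*(x_0)=\ell(x_0)+\Gamma(\tau)=\log\theta_\tau-(\theta_\tau-1)\hat\rho=\hat\rho-1-\log\hat\rho .$$

If $\rho\le\rho_{\rm cr}$, then $R(\tau)=\rho(p-1/z)\ge0$. Lemma 5.1(ii) gives $x_0<\rho\Xi(\tau)\le1$ and shows that $\Gamma$ is nonincreasing. By Lemma 5.1(i) and (5.1), $\kappa(h_{x_0})\ge\ell(x_0)+\Gamma(\tau)$. Lemma 4.1(ii) now proves (i). Part (ii) is proved in Appendix E. ∎

The same estimates give the exact rate of a guard channel policy that does not reserve too many channels.

**Corollary 5.1.** *Let $g/c\to1-x$ with $\rho<x\le1$. If $x\ge x_0$ or $\rho\Xi(\tau)\ge1$, then $-c^{-1}\log B_g\to\min_yF_x(y)$. For $g=o(c)$, the limit is $\rho-1-\log\rho$.*

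*Proof.* Lemma 4.1(ii) gives the lower bound on the rate. Let $h$ be a profile from Lemma 4.1(i). Lemma 3.2 gives $w_h\ge w_{h_x}$. The bound $w_h\le\ell$ and Lemma 3.3 give the reverse inequality on an initial interval. Hence
$$h=h_x\ \text{ a.e. on }[\rho,x],\quad\text{and also on }[x,\,x+(\rho-px)^+/\mu]\ \text{ if }x<1.\tag{5.2}$$
By continuity, $\kappa(h)\le F_x(y)$ whenever $x+y$ lies in this range.

For $x=1$, the minimum of $F_x$ is $F_1(0)=\ell(1)$. For $x<1$, a positive minimizer equals $y_t$ with $R(t)\le0$, by Lemma 5.1 and the hypothesis. Then $y_t\le(\rho-px)/\mu$, as required. ∎

The case $g=1$ gives the limiting slope of the handover curves in [10]. It equals the Erlang exponent. Appendix E shows that $\kappa^*$ is always strictly larger.

## 6. Heavy traffic

In this section, we assume that
$$\sigma=c-\lambda\to\infty,\qquad\varepsilon=\sigma/c\to0.$$
Let $J=c-C$ and $Y=(K-c)/c$, so that $N=cY+J$. Put $j_k={\rm E}[J\mid K\ge k]$. By (2.2),
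$$0\le j_k\le\sigma,\qquad\log\frac{P_{k-1}}{P_k}=(1+O(\varepsilon))\frac{\sigma-j_k}c,\qquad P_k\ge(1-\varepsilon)P_{k-1}.\tag{6.1}$$

We say that policies have the *reservation function* $\gamma$ if they admit a fresh call exactly when $J>\sigma\gamma_c(N/c)$. Here the $\gamma_c$ are nonnegative, nondecreasing and uniformly Lipschitz. They converge uniformly to $\gamma$, and $\sup\gamma<1$.

**Lemma 6.1.** *Fix $a>0$ and $\delta>0$.*

(i) *Fix $y\ge0$ and $0<r<\min(1,p+\mu y)$. Uniformly over all policies,*
$${\rm E}[r^J;Y\ge y]=O(B+e^{-a\sigma}).$$

(ii) *Fix $0\le y_1<y_2$ and $r$ with $p+\mu y_2<r<1$. Suppose that fresh calls are refused whenever $J\le G$ and $Y\ge y_1-\delta$, where $0\le G\le\sigma$. Uniformly in $y_1\le k/c-1\le y_2$,*
$${\rm E}[r^J;K\ge k,\ Y\le y_2]=O(r^GP_k+e^{-a\sigma}).$$

(iii) *Under a reservation function $\gamma$, we have $j_k\le\sigma\gamma(k/c-1)+o(\sigma)$, uniformly in $k\ge(1+\delta)c$.*

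*Proof.* See Appendix F. ∎

Let $y_0=q/\mu$ and $L(y)=-\log(p+\mu y)$ for $0\le y\le y_0$. With ${\rm li}(r)=\int_0^rdt/\log t$, define
$$\kappa_H=\int_0^{y_0}\exp\Big(-\int_0^y\frac{dt}{L(t)}\Big)dy=\frac1\mu\int_p^1\exp\Big(\frac{{\rm li}(r)-{\rm li}(p)}\mu\Big)dr .$$
Let $\kappa_G\in(0,y_0)$ be the unique root of $e^{-\kappa}=p+\mu\kappa$, and put $\gamma_G=1/(1+\mu e^{\kappa_G})$.

**Theorem 6.1.** *Suppose that $\sigma\to\infty$ and $\sigma/c\to0$.*

(i) *We have $-\sigma^{-1}\log B^*\to\kappa_H$. This rate is attained by admitting a fresh call exactly when $J>\sigma\gamma_H(N/c)$, where*
$$\gamma_H(y)=1-\int_0^1\exp\Big(-\frac1\mu\int_x^1\frac{r^\xi}\xi\,d\xi\Big)dx,\qquad r=\min(1,p+\mu y).$$

(ii) *If $g/\sigma\to\gamma\in[0,\infty]$, then*
$$-\frac1\sigma\log B_g\to\begin{cases}\min_{0\le y\le y_0}\{(1-\gamma)y+\gamma L(y)\},&\gamma<1,\\0,&\gamma\ge1.\end{cases}$$

(iii) *Any $g$ that minimizes $B_g$ satisfies $g/\sigma\to\gamma_G$ and $-\sigma^{-1}\log B_g\to\kappa_G$. Moreover, $\kappa_G<\kappa_H$.*

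*Proof.* Take any sequence of policies. By (6.1), we may pass to a subsequence along which $-\sigma^{-1}\log B\to\beta\in[0,\infty]$ and $-\sigma^{-1}\log P_{c+\lfloor cy\rfloor}\to w(y)$ locally uniformly. The function $w$ is nondecreasing and Lipschitz. Since ${\rm E}J=\sigma$, we have ${\rm P}(K\ge c-2\sigma)\ge1/2$. Thus $P_c\ge\frac12(1-\varepsilon)^{2\sigma}$, and $w(0)=0$.

• **Bound for all policies.** Lemma 6.1(i) and Jensen's inequality give $r^{j_k}P_k=O(B+e^{-a\sigma})$ for $k\ge c(1+y)$. By (6.1), the average of $j_k/\sigma$ over $y\le k/c-1\le y+\delta$ tends to $1-\{w(y+\delta)-w(y)\}/\delta$. Choose $k$ with $j_k$ at most its average. Then let $\delta\to0$, $r\uparrow p+\mu y$ and $a\to\infty$. At $y=y_0$, use only $j_k\le\sigma$. We obtain
$$\beta\le w(y)+(1-w'(y))L(y)\quad\text{a.e. on }(0,y_0),\qquad\beta\le w(y_0).\tag{6.2}$$
With $I(y)=\exp(-\int_0^ydt/L(t))$, the first inequality reads $\{(\beta-w)I\}'\ge-I$. Integrating and using the second gives $\beta\le\kappa_H$.

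• **Bound for a reservation function.** Lemma 6.1(iii) gives $w'\ge1-\gamma$ a.e. On $\{J=0\}$ we have $Y\ge0$. Divide $[0,y_0-\delta]$ into finitely many short intervals $[y_1,y_2]$. On each, apply Lemma 6.1(ii) with $k=\lceil c(1+y_1)\rceil$ and $G=\sigma\gamma_c((y_1-\delta)^+)$. This bounds ${\rm P}(J=0,\ y_1\le Y\le y_2)$. The rest of $B$ is at most ${\rm P}(Y\ge y_0-\delta)$. Let $a\to\infty$ and $r\downarrow p+\mu y_2$, refine the partition, and let $\delta\to0$. This yields
$$\beta\ge\min_{0\le y\le y_0}\Big\{\int_0^y(1-\gamma(t))\,dt+\gamma(y)L(y)\Big\}.\tag{6.3}$$

• **Part (i).** For $y<y_0$, let $\Delta(y)=\int_y^{y_0}I(t)\,dt/I(y)$. Then $\Delta(0)=\kappa_H$ and $\Delta'=\Delta/L-1$. Put $r=p+\mu y$ and $\Phi(x)=\exp(-\mu^{-1}\int_x^1r^\xi d\xi/\xi)$. The substitution $p+\mu t=r^x$ gives
$$\frac{\Delta(y)}{L(y)}=\frac1\mu\int_0^1r^x\Phi(x)\,dx=\int_0^1x\Phi'(x)\,dx=\gamma_H(y).$$
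The formula for $\gamma_H$ shows that it is nondecreasing, Lipschitz with constant at most $1/p$, and at most $1/(1+\mu)$. For $\gamma=\gamma_H$, the expression in (6.3) equals $\Delta(0)$ for every $y$. This proves (i).

• **Part (ii).** Put $G=\min(g,\sigma)$ and suppose that $w(y)<w(y_0)$. Choose $y_2<y_0$ with $w(y_2)>w(y)$. Then choose $r\in(p+\mu y_2,1)$ with $\log(1/r)<w(y_2)-w(y)$. Lemma 6.1(ii) and Jensen's inequality give
$$r^{j_k}P_k\le O(r^GP_k+e^{-a\sigma})+{\rm P}(Y>y_2).$$
For large $a$ and for $k/c-1$ in a small right neighbourhood of $y$, the right-hand side is $O(r^GP_k)$. Hence $j_k\ge G-O(1)$ there.

It follows that $w'\le(1-\gamma)^+$ a.e. where $w<w(y_0)$. On the rest of $[0,y_0]$, $w$ is constant. If $\gamma\ge1$, then $w(y_0)=0$, and (6.2) gives $\beta=0$. If $\gamma<1$, the policy has a constant reservation function, so $w'=1-\gamma$. The bounds (6.2) and (6.3) then coincide.

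• **Part (iii).** Since $L(\kappa_G)=\kappa_G$, the minimum in (ii) is at most $\kappa_G$. By strict convexity of $L$, equality holds exactly when $1-\gamma+\gamma L'(\kappa_G)=0$, that is, when $\gamma=\gamma_G$. This proves the two limits.

The tangent to $L$ at $\kappa_G$ is $(1-\gamma_G)(y_T-y)/\gamma_G$, where $y_T=\kappa_G/(1-\gamma_G)<y_0$. It lies strictly below $L$ except at $\kappa_G$. Therefore
$$\kappa_H>\int_0^{y_T}(1-y/y_T)^{\gamma_G/(1-\gamma_G)}dy=\kappa_G.\qquad∎$$

**Remark 6.1.** A diagonal argument with Theorems 4.1 and 6.1 gives $\kappa^*/(1-\rho)\to\kappa_H$ as $\rho\uparrow1$. Part (ii) shows that reserving all the spare capacity gives the rate zero, just as reserving nothing does.

## 7. Numerical examples

We evaluate the limiting formulae for $p=1/25$, the value used in the blocking experiment of [10].

| $\mu$ | $\rho_{\rm cr}$ | $\kappa_G$ | $\gamma_G$ |
|---|---|---|---|
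| 0.1 | 0.013 | 1.606 | 0.667 |
| 1 | 0.023 | 0.542 | 0.368 |
| 10 | 0.034 | 0.088 | 0.084 |

That experiment has $\rho=0.7$, so no number of guard channels attains the optimal rate there. In heavy traffic with $\mu=1$, the best guard channel policy reserves about 37% of the spare capacity. Its rate is $0.542$, while $\kappa_H\approx0.590$.

For $\mu=1$ and $p\to0$, $\kappa_G$ tends to the root $0.5671\ldots$ of $\kappa=e^{-\kappa}$. In the same limit, $\kappa_H$ tends to $\int_0^1e^{{\rm li}(r)}dr=0.6243\ldots$, the Golomb–Dickman constant [15].

## 8. Concluding Remarks

We have determined the best decay rate of handover blocking when refused calls redial with priority, and the exact range of traffic intensities in which guard channels attain it. Above that range, and in heavy traffic, thresholds that use the orbit size do exponentially better.

Our results do not give prefactors. For fixed $\rho>\rho_{\rm cr}$, we have obtained $\kappa^*$ only as a variational formula, and we have not determined the best number of guard channels. Impatient calls and non-exponential retrial times remain open.

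## Appendix A. Proof of Lemma 3.2

Let $W_k=\prod_{l=1}^k(m_l/\lambda)$. With $k=i+n$, define
$$f(i,n)=W_k\prod_{l>k}\max\Big(1,\frac{m_l}{l-n}\Big).$$
Only finitely many factors differ from one. We compute the effect of each transition.

• **Arrival.** We have $f(i+1,n)/f(i,n)=\min(m_{k+1},i+1)/\lambda$. If the call is refused, then $i\ge m_{k+1}$. Regularity gives $m_l\le l-n-1$ for $l>k$, so $f(i,n+1)=W_{k+1}=f(i+1,n)$. Thus the ratio is the same for every arrival.

• **Service.** For $i\ge1$, the ratio is $\lambda/d$, where $d=\min(m_k,i)$.

• **Retrial.** The ratio $f(i+1,n-1)/f(i,n)$ is a product, over $j=l-n>i$, of factors in $[j/(j+1),1]$. The factor is $1$ if $j\ge c$, and $j/(j+1)$ if $j+1\le x_*c$. Hence
$$\frac{i+1}c\le\frac{f(i+1,n-1)}{f(i,n)}\le\min\Big(1,\frac{i+1}{\lfloor x_*c\rfloor}\Big).\tag{A.1}$$

Since $\min(m_{k+1},i+1)\le d+1$, we obtain for $i\ge1$
$$Qf/f\le1+(d-\lambda)(1-i/d)\le1.$$
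The last step holds because either $d=i$, or $i>d=m_k\ge x_*c>\lambda$. For $i=0$, we have $Qf/f\le1-\lambda$.

Fix $\eta\in(0,1)$ and a small $\delta>0$, and put $\tilde f=f^{1-\eta}$. Write $r^{1-\eta}-1=(1-\eta)(r-1)-\psi(r)$. Then $\psi\ge0$, and $\psi$ is bounded away from zero outside any neighbourhood of $1$.

Let $\mathcal S=\{|i-\lambda|\le\delta c,\ n\le\delta c\}$. If $|i-\lambda|>\delta c$, the arrival ratio is bounded away from $1$. If $|i-\lambda|\le\delta c$ and $n>\delta c$, the retrial ratio is bounded away from $1$ by (A.1). In both cases, the transition has rate at least a constant times $c$. For large $c$, we thus have $Q\tilde f\le-\tilde f$ outside $\mathcal S$ and $Q\tilde f\le\tilde f$ on $\mathcal S$. Therefore ${\rm E}\tilde f\le2\max_{\mathcal S}\tilde f$.

On $\mathcal S$, we have $f(i,0)=i!/\lambda^i\le W_{\lfloor\lambda\rfloor}e^{O(\delta)c}$. The arrival ratio and (A.1) give $f(i,n+1)/f(i,n)\le c/\lambda$. Also $f\ge W_{i+n}$, and $W_k$ increases for $k\ge\lambda$. Hence
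$$P_k\le2e^{O(\delta)c}\,(W_{\lfloor\lambda\rfloor}/W_k)^{1-\eta}.$$
For $k\le ac$, we have $W_k/W_{\lfloor\lambda\rfloor}\le\rho^{-ac}$. Since $\eta$ and $\delta$ are arbitrary, the lemma follows. ∎

## Appendix B. Proof of Lemma 3.3

Put $z=x/\rho$ and $k=\lfloor sc\rfloor$. By (2.6) and the assumption on $s$, there is $\omega>1$ such that $H(x,y,\omega z,z)<0$ for $0\le y\le s-x$. Take $\delta>0$ small and put $z_1=(x+2\delta)/\rho$. By continuity, $H(x',y,\omega z_1,z_1)\le0$ for $|x'-x|\le2\delta$ and $0\le y\le s-x+\delta$.

Define $f_1=z_1^{i+n}$, $f_2=f_1\omega^{i-m-\delta c}$ and $f=(f_1-f_2)^+$. Consider states with $i+n\le k$, and let $c$ be large. For $i\le m+\delta c$,
$$Qf_1=(z_1-1)(\lambda-i/z_1)f_1\ge2\eta cf_1$$
with a constant $\eta>0$. For $m\le i\le m+\delta c$, the chain moves as the free system does, so $Qf_2\le0$. For $i<m$, we have $Qf_2=O(c\,\omega^{-\delta c})f_1$.

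Now $Qf\ge Q(f_1-f_2)$ where $f_1\ge f_2$, and $Qf\ge0$ elsewhere. Thus $Qf\ge\eta cf_11_{\{i\le m\}}$ on $\{i+n\le k\}$. Applying stationarity to $f1_{\{i+n\le k\}}$ gives
$$\eta c\,{\rm E}[z_1^K;\ C\le m,\ K\le k]\le\lambda z_1^{k+1}{\rm P}(K=k).$$
Consequently, ${\rm P}(C\le m\le K)=O(z_1^{k-m}P_k)$.

Markov's inequality gives ${\rm P}(C\le m)\ge1-\lambda/m$. By (2.1), ${\rm P}(K<m)\le e^\lambda m!\,\lambda^{-m}{\rm P}(K=m)$. Since $\{K=m\}\subset\{C\le m\le K\}$, we conclude that
$$1-\lambda/m\le(1+e^\lambda m!\,\lambda^{-m})\,{\rm P}(C\le m\le K)\le e^{c\ell(x)+o(c)}z_1^{k-m}P_k .$$
Take logarithms, let $c\to\infty$, and then let $\delta\to0$. ∎

## Appendix C. Proof of Lemma 4.2

From $M(\tau)=\rho-b(\rho+\bar y)$, we obtain
$$\bar s=1+\bar y-(1/\rho-1)M(\tau).\tag{C.1}$$

(i) Let $(t,\theta)$ be optimal. If $\theta=1$, then (2.4) gives $1-\rho\le(x-\rho)e^{-t}+(y-\bar y)\varphi(t)$. This forces $y>\bar y$ and $x+y\ge1+\bar y>\bar s$, contrary to the assumption. Thus $\theta>1$, $D>0$, and (2.4) vanishes.

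Put $\xi=x/u$ and $\zeta=y/v$. Since $t$ minimizes $\Lambda_t$ on $(0,\tau]$, we have $H\ge0$. By (2.5), this means
$$(u-1)(\xi-\rho)\le\mu(u-v)(\zeta-\bar y).\tag{C.2}$$
Suppose that $\xi>\rho$. Then $\zeta>\bar y$, so $y>\bar y$, and (2.4) gives $\theta<1/\rho$. Using $u\ge\theta e^{-t}$, $v\ge\theta\varphi(t)$ and (2.4), we find
$$x+y=\rho u+\bar yv+u(\xi-\rho)+v(\zeta-\bar y)\ge\rho u+\bar yv+1-\theta\rho=1+\bar y-(\theta-1)M(t).$$
By (C.1), this exceeds $\bar s$, a contradiction. Hence $u\ge x/\rho$. If $y<\bar y$ and $\xi=\rho$, then (C.2) forces $u=v$, that is, $t=\tau$.

The function $x\mapsto\ell(x)+D(x,x+y)$ is continuous. Keeping an optimal $t$ fixed shows that
$$\text{its upper right Dini derivative is at most }\log\frac{x}{\rho u}\le0.\tag{C.3}$$
It is therefore nonincreasing.

(ii) Take $\theta=1/\rho$ and $y=s-\bar x\ge\bar y\bar z$. By (2.3), $u\ge\bar z\ge v$. Thus $\bar x/u\le\rho$ and $y/v\ge\bar y$, and (2.5) gives $H\ge0$ for all $t\le\tau$. Hence
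$$\Lambda_t(\bar x,y)\ge A_\tau(\theta;\bar x,y)=A_\tau(\theta;\bar x,\bar y\bar z)-(s-\bar s)\log\bar z .$$
The derivative (2.4) vanishes at $t=\tau$ and $(\theta;\bar x,\bar y\bar z)$. So the first term on the right equals $\Lambda_*(\bar s)$. ∎

## Appendix D. Proof of Lemma 5.1

(i) For every real $y$, we have $\Gamma(t)=y\log z+A_t(\theta_t;x,y)$. The claim follows from concavity in $\log\theta$.

(ii) Differentiate this identity in $t$ with $y$ fixed, and then set $y=y_t$. This gives $\Gamma'=-H(x,y_t,u_t,z)$, which equals $-(u_t-z)R$ by (2.6).

We now omit the argument $t$. From (2.4) and $e^{-t}-\varphi+\varphi/\mu=e^{-\mu t}$,
$$\frac\varphi\mu R=\frac1\theta-\rho+\frac\rho u\Big\{e^{-t}(u-z)+\frac\varphi\mu(u-1)\Big\}=\frac1\theta-\rho+\frac{\rho(u-1)e^{-\mu t}}u=\frac{1-\rho\Xi}\theta .$$
Using $\theta e^{-t}=u-1+e^{-t}$, we also have
$$\frac{\Xi-1}{z-1}=\Big(1-\frac1u\Big)a_1+\frac1u\,a_2,\qquad a_1=\frac{1-e^{-\mu t}}\varphi,\quad a_2=\frac{1-e^{-(1+\mu)t}}\varphi .$$
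Here $1/a_1$ is the average of $e^{-r}$ over $[0,t]$ with weight $e^{\mu r}$. Thus $a_1>1$, and $a_1$ is strictly increasing. The function $a_2>a_1$ is a positive multiple of $\sinh((\mu+1)t/2)/\sinh(|\mu-1|t/2)$, or of $\sinh(t)/t$ if $\mu=1$. It is increasing because $r\coth r$ is increasing. Finally, $1/u\in(0,1)$ is increasing. Hence $\Xi$ is strictly increasing and $\Xi>z$.

(iii) The equation defining $y_t$ is
$$y_t\varphi/z=1/\theta-xe^{-t}/u-M .$$
At $t=\tau$, the right-hand side is $1/\theta_\tau-\hat\rho$, which has the sign of $x_0-x$. At this point $\theta'=0$, $u'=1-z$ and $M'=\rho b$. So its derivative there is $\rho b(1/z-1)<0$.

(iv) Let $t$ be optimal at a local minimizer $y>0$. Then $y$ is also a local minimizer of $y\log z+\Lambda_t(x,y)$. Hence $v=z$, $\theta=\theta_t$ and $y=y_t$. If $t<\tau$, then $H=0$ and $u_t>z$, so $R(t)=0$. By (ii), $R$ has at most one zero. ∎

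## Appendix E. Proof of Theorem 5.1(ii)

We have $x_0<\rho/p$. Suppose that guard channel policies attain $\kappa^*$ along a subsequence. We may assume that $1-g/c$ converges. Let $x$ be the larger of its limit and $\rho$. Lemma 4.1(i) provides a profile $h$ with $\kappa(h)=\kappa^*$. We derive a contradiction.

We use the following consequence of Lemma 4.2(i), (2.4) and the definition of $x_0$. At a point $(x',0)$ with $\rho\le x'<1$, an optimal pair satisfies
$$u>x'/\rho,\quad\text{unless }t=\tau\text{ and }x'=x_0.\tag{E.1}$$

• **Step 1: $x<1$.** If $x=1$, then (5.2) gives $\kappa^*\le\ell(1)$. Take $x'<1$ close to $1$, with $x'\ne x_0$. For $y\ge\bar y/2$, we have $F_{x'}(y)\ge\ell(x')+y\log(x'/\rho)>\ell(1)$. For $0<y<\bar y/2$, Lemma 4.2(i) gives $F_{x'}(y)>\ell(1)$. The same holds at $y=0$, by (C.3) and (E.1). Thus $\kappa^*\ge\kappa(h_{x'})>\ell(1)$. This last argument is valid for every $\rho$.

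• **Step 2: we may assume that $h=h_x$ on $[\rho,x+\delta]$ for some $\delta>0$.**

If $\rho<x<\rho/p$, this holds a.e. by (5.2). If $x=\rho$, apply Lemma 3.3 with $m=\lceil x'c\rceil$ and let $x'\downarrow\rho$. This gives $w_h=0$ on $[\rho,\rho+\bar y)$, so the claim again holds a.e. In both cases, continuity of $D$ allows us to redefine $h$ on the null set.

If $x\ge\rho/p$, then $y_\tau<0$, and $R(t)=0$ implies $y_t\le0$. By Lemma 5.1(iv), $F_x$ attains its minimum at $0$. By (5.2), $\kappa^*\le F_x(0)=\kappa(h_x)$, so we may replace $h$ by $h_x$.

• **Step 3: after decreasing $\delta$, we have $F_x>\kappa^*$ on $(0,\delta]$.**

By Step 2, $F_x\ge\kappa^*$ on $[0,\delta]$. Every interior point of equality is thus a local minimizer. For $x>\rho$, there are at most two such points. For $x=\rho$, such a point would have $v=1$, and hence $D=0$. Lemma 4.2(i) excludes this when $\delta<\bar y$.

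• **Step 4: the case $F_x(0)>\kappa^*$.**

Raise $h$ to $x+\eta'$ on $(x+\delta/2,x+\delta]$. For small $\eta'>0$, the quantity $w_h(s)+D(h(s),s)$ remains uniformly above $\kappa^*$ on $[\rho,x+\delta]$. For all larger $s$, it increases by $\frac\delta2\log(1+\eta'/x)$. The new profile has value larger than $\kappa^*$, which is impossible. This case includes $x=\rho$, because $F_\rho$ is nonincreasing.

• **Step 5: the case $F_x(0)=\kappa^*$.**

Suppose first that $x=x_0$ and that $\tau$ is optimal at $(x_0,0)$. Then $\kappa^*=\ell(x_0)+\Gamma(\tau)$ and $R(\tau)=\rho(p-1/z)<0$. For $t<\tau$ close to $\tau$, Lemma 5.1 gives $\Gamma(t)<\Gamma(\tau)$ and $0<y_t<\delta$. Hence $F_x(y_t)<\kappa^*$, contrary to Step 3.

Otherwise, (E.1) gives $u>x/\rho$ for every optimal pair at $(x,0)$. By compactness, there is $\beta>0$ such that the bound in (C.3) is at most $-2\beta$ near $(x,0)$. Decrease $\delta$ so that this neighbourhood covers $0\le y\le\delta$, and so that $\delta\le\beta\rho$. For small $\eta>0$, we then have
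$$F_{x-\eta}(y)\ge F_x(y)+2\beta\eta-\delta\eta/\rho\ge\kappa^*+\beta\eta,\qquad0\le y\le\delta .$$
Replace $h$ by $h_{x-\eta}$ on $[\rho,x+\delta/2]$, and by $x+\eta'$ on $(x+\delta/2,x+\delta]$. On the first interval, $w_h+D$ is now at least $\kappa^*+\beta\eta$. The first replacement lowers $w_h$ by only $O(\eta)$. Fix $\eta'$ as in Step 4, and then take $\eta$ small. The quantity $w_h+D$ then stays uniformly above $\kappa^*$ for $s>x+\delta/2$ as well. This again contradicts the definition of $\kappa^*$. ∎

## Appendix F. Proof of Lemma 6.1

Let $0<\psi\le1$ be a function of $K$ whose successive ratios are $1+O(\varepsilon)$. For $f=\psi r^J$, a direct calculation gives
$$\frac{Qf}{cf}=\begin{cases}(1-r)\Big\{\dfrac{p+q\alpha+\mu N/c}r-1+\dfrac Jc\Big\}+O(\varepsilon),&J\ge1,\\[2mm]-(1-r)+O(\varepsilon),&J=0.\end{cases}\tag{F.1}$$
Below, $\eta$ denotes a positive constant and $c$ is large.

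(i) Decrease $\delta$ so that $p+\mu(y-\delta)>r$. Take $\psi=\exp\{-a\sigma(y-Y)^+/\delta\}$. Since $N/c\ge Y$, we have $Qf\ge\eta cf$ when $J\ge1$ and $Y\ge y-\delta$. Everywhere else, $Qf\ge-2cf$ and $f\le1_{\{J=0\}}+e^{-a\sigma}$. The claim follows from ${\rm E}[Qf]=0$.

(ii) Decrease $\delta$ so that $p+\mu(y_2+\delta)<r$. With $a'=\max(2,a/\delta)$, take
$$\psi=\exp\{-a'\sigma\,{\rm dist}(Y,[k/c-1,y_2])\}.$$
Suppose that $y_1-\delta\le Y\le y_2+\delta$. If $J\le G$, then $\alpha=0$ and $N/c\le Y+\varepsilon$, so (F.1) gives $Qf+\eta cf\le0$. If $J>G$, then $Qf+\eta cf\le O(c)r^G\psi$. For all other $Y$,
$$Qf+\eta cf\le O(c)(2+Y)\psi=O(ce^{-a\sigma}).$$
Hence ${\rm E}f=O(r^G{\rm E}\psi+e^{-a\sigma})$. By (6.1), ${\rm P}(K=k-l)\le\varepsilon P_{k-l}\le\varepsilon(1-\varepsilon)^{-l}P_k$. Thus
$${\rm E}\psi\le P_k+\sum_{l\ge1}e^{-2\varepsilon l}\varepsilon(1-\varepsilon)^{-l}P_k=O(P_k).$$

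(iii) Put $g(N)=\sigma\gamma_c(N/c)$ and $Z=J-g(N)$. The function $g$ is nondecreasing, with increments $O(\varepsilon)$. Let $n=k-c\ge\delta c$. For a small constant $\vartheta>0$, take
$$f=(e^{\vartheta Z}-1)^+\,1_{\{N\ge n\}}.$$
The orbit grows only from states with $Z\le0$, and such a jump keeps $Z\le0$. Hence $Qf=0$ when $N<n$. When $N\ge n$ and $Z<1$, only a service can increase $f$, so $Qf\le O(c)$. When $N\ge n$ and $Z\ge1$,
$$Qf\le e^{\vartheta Z}\{c(e^\vartheta-1)+\lambda(e^{-\vartheta}-1)+\mu\delta c(e^{-\vartheta/2}-1)\}\le-\eta ce^{\vartheta Z}.$$
Stationarity therefore gives
$${\rm E}[e^{\vartheta Z};N\ge n]=O({\rm P}(N\ge n)).\tag{F.2}$$

Since $\sup\gamma<1$, the event $J>\sigma$ forces $Z\ge\eta\sigma$. By (F.2) and (6.1),
$${\rm P}(N\ge n)\le2{\rm P}(N\ge n,\ J\le\sigma)\le2{\rm P}(K\ge k-\sigma)\le e^{o(\sigma)}P_k .$$
Since $\{K\ge k\}\subset\{N\ge n\}$, Jensen's inequality and (F.2) now yield
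$$j_k\le{\rm E}[g(N)\mid K\ge k]+o(\sigma),\tag{F.3}$$
uniformly in $k\ge(1+\delta)c$.

In particular, $j_k\le(1-\eta)\sigma$ for all these $k$. By (6.1), $P_k$ then decreases geometrically at a rate of order $\varepsilon$, so ${\rm E}[K-k\mid K\ge k]=O(1/\varepsilon)$. Finally, $N-n=K-k+J$, and hence
$${\rm E}[g(N)\mid K\ge k]\le g(n)+O(\varepsilon)\{O(1/\varepsilon)+\sigma\}=g(n)+o(\sigma).$$
Substituting this into (F.3) completes the proof. ∎
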